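# Minimax Rates and the Limits of Nyström Kernel PCA for Sobolev Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyström kernel principal component analysis is known to match the error bounds of exact kernel PCA with about $\ell^\alpha$ uniformly sampled landmarks, where $\ell$ is the number of components and the covariance eigenvalues decay like $j^{-\alpha}$. We determine how far this can be improved for Matérn and other Sobolev kernels of smoothness $\nu$ on $[0,1]^d$. With $\beta=2\nu/d$, the necessary and sufficient number of landmarks is $\ell^{\alpha-\min(\beta,1)}$ in the kernel norm and $\ell^{\alpha-\min(\beta,1/2)}$ in $L^2$. The weaker norm can therefore need polynomially more landmarks. We also determine the minimax risk over all estimators of an $\ell$-dimensional subspace, for every $\ell$ and every sample size. Exact kernel PCA attains it only up to a critical value of $\ell$. Beyond that value, every method whose components lie in the span of the data is suboptimal, while a Nyström projection on an adaptive grid is optimal. The upper and lower bounds on these risks agree up to constants.

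## 1 Introduction

Principal component analysis summarizes a random vector by the $\ell$-dimensional subspace that retains the most variance. Kernel PCA (KPCA; Schölkopf et al., 1998) does this for the feature $\Phi(X)=k(\cdot,X)$, $X\sim\mathbb P$, in a reproducing kernel Hilbert space $\mathcal H$. The best subspace is spanned by the leading eigenfunctions of the covariance operator. If its eigenvalues decay like $j^{-\alpha}$, the squared reconstruction error has order $\ell^{1-\alpha}$ in $\mathcal H$ and $\ell^{1-2\alpha}$ in $L^2(\mathbb P)$.

Empirical KPCA (EKPCA) estimates this subspace from $n$ observations. Its Nyström version (NY-EKPCA) saves time by searching only among combinations of $m$ uniformly chosen observations, called landmarks. Sterge and Sriperumbudur (2021) proved that $m\gtrsim\ell^\alpha\log n$ landmarks preserve their rates for EKPCA in both norms. Their bound in $\mathcal H$ stops improving near $\ell=n^{1/\alpha}$.

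The lower bound in that work is the population error, which involves neither $m$ nor $n$. This leaves open how many landmarks are needed, whether the two norms need the same number, and whether EKPCA is the right benchmark. We settle these questions for Sobolev kernels.

### 1.1 Contributions

Let $p=1$ refer to the error of the estimated subspace in $\mathcal H$, and $p=2$ to its error in $L^2(\mathbb P)$.

*(i)* In Section 4.1, we bound the error of NY-EKPCA for an arbitrary bounded kernel. The term involving $m$ is expressed through altitudes of simplices in feature space, and it is optimal for every kernel.

*(ii)* In Section 4.2, we show that for Sobolev kernels the worst-case error of NY-EKPCA has order
$$\ell^{1-p\alpha}+m^{-\frac{p\alpha-1}{\alpha-\min(\beta,1/p)}}.$$
The case $m=n$ gives the exact rate of EKPCA. A single smooth density already separates the two norms.

*(iii)* In Section 4.3, we show that the minimax risk has order
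$$\ell^{1-p\alpha}+\ell^{-p\beta}\,n^{-p+\frac1{\alpha-\beta}}.$$
This keeps decreasing in $\ell$ after EKPCA has stalled. One estimator, with at most $\ell$ landmarks, attains it in both norms.

### 1.2 Related Work

Error bounds for EKPCA with bounded kernels appear in Blanchard et al. (2007) and Rudi et al. (2013). The latter obtain a plateau at $\ell\asymp(n/\log n)^{1/\alpha}$. Sterge et al. (2020) and Sterge and Sriperumbudur (2021) extend this analysis to Nyström sampling. Under a sub-Gaussian assumption, Milbradt and Wahl (2020) obtain the rate $\ell^{1-\alpha}$ for all $\ell\le cn$, and Wahl (2022) proves lower bounds in Gaussian models. Bounded kernels need not satisfy that assumption. We know of no earlier matching minimax bounds for a fixed Sobolev kernel under eigenvalue decay alone.

For uniformly distributed data, random points are known to be good nodes for Sobolev approximation (Krieg and Sonnleitner, 2024). Takhanov (2026) relates worst-case eigenvalue decay over distributions to Kolmogorov widths. Uniform landmarks can miss rare clusters (Díaz et al., 2023), and adaptive pivoting has much stronger spectral guarantees (Epperly, 2026; Fang et al., 2026). Our lower bound with $m=n$ applies to every such rule that takes its landmarks from a sample of size $n$.

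Several of our tools have precedents. Leave-one-out analysis of leverage scores is used by Cohen et al. (2015) and Mourtada and Rosasco (2022). Lower bounds from rare outcomes follow Ehrenfeucht et al. (1989). Adaptive dyadic refinement is due to Birman and Solomyak (1967), with a data-driven version in Binev et al. (2005). Lemma A.6 is an analogue of Luecking's (1987) trace ideal criterion; related spectral exponents are studied by Kesseböhmer and Niemann (2022).

## 2 Definitions and Notation

We write $a\wedge b=\min(a,b)$ and $v^{\otimes2}=v\otimes v$. For a positive operator $G$, $\|v\|_G^2=\langle v,Gv\rangle$. The order $\preceq$ is the Loewner order, and all projectors are orthogonal.

Cubes are axis-parallel. The volume of $Q$ is $|Q|$, and $2Q$ is the open concentric cube with twice the side. Dyadic cubes are half-open, except on the upper faces of $[0,1]^d$, so that each generation is a partition.

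Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the kernel and on the parameters $d,\nu,\alpha,\underline A,\bar A$ below. In Theorem 4.1, Section 6.1 and Lemma A.2 they are absolute. Throughout, $p\in\{1,2\}$.

## 3 Kernel PCA and its Variants

**Assumption 1.** The kernel $k$ on $\mathcal X$ is measurable, $\mathcal H$ is separable, and $\kappa=\sup_xk(x,x)<\infty$.

### 3.1 Population, Empirical and Nyström Kernel PCA

Let $m_{\mathbb P}$ and $\Sigma$ be the mean and covariance of $\Phi(X)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and put $\tau_r=\sum_{j>r}\lambda_j$. The error of a projector $P$ is
$$\mathcal E_p(P)=\operatorname{tr}\big[((I-P)\Sigma(I-P))^p\big].$$
Its minimum over projectors of rank at most $\ell$ is $\sum_{j>\ell}\lambda_j^p$.

Let $X_1,X_2,\dots$ be independent with law $\mathbb P$, of which $n$ are observed. Put
$$\widehat m_N=\frac1N\sum_{i\le N}\Phi(X_i),\qquad S_N=\sum_{i\le N}(\Phi(X_i)-\widehat m_N)^{\otimes2}.$$
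The U-statistic estimator of $\Sigma$ is $S_n/(n-1)$. By exchangeability, we may take $X_1,\dots,X_m$ as the landmarks. Let $\bar P_m$ project onto
$$\bar{\mathcal H}_m=\operatorname{ran}S_m=\operatorname{span}\{\Phi(X_i)-\Phi(X_j):i,j\le m\}.$$
The NY-EKPCA projector $P^\ell_{nys}$ projects onto the leading $\ell\wedge\dim\bar{\mathcal H}_m$ eigenfunctions of $\bar P_mS_n\bar P_m$, with ties broken arbitrarily. For $m=n$ it is the EKPCA projector.

The errors $R$ and $T$ of Sterge and Sriperumbudur (2021) also charge for estimating the mean:
$$R(P)=\mathcal E_1(P)+\|P(m_{\mathbb P}-\widehat m_n)\|^2,\qquad T(P)=\mathcal E_2(P)+\|\Sigma^{1/2}P(m_{\mathbb P}-\widehat m_n)\|^2.\tag{1}$$
The added terms have expectation at most $\kappa/n$ and $\kappa^2/n$, respectively.

### 3.2 Nyström Projection on an Adaptive Grid

**Assumption 2.** $\mathcal X=[0,1]^d$, and $\mathcal H$ equals the Sobolev space $H^\sigma(\mathcal X)$ with an equivalent norm, where $\sigma=\nu+d/2$ and $\nu>0$. We put $\beta=2\nu/d$.

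This covers the Matérn kernel of smoothness $\nu$, including the Laplace kernel at $\nu=1/2$ (Wendland, 2005). By Lemma A.4, every distribution then has $\lambda_j\lesssim j^{-1-\beta}$. We therefore take $\alpha\ge1+\beta$ and write
$$\gamma=\alpha-\beta\ge1.$$
Let $\mathcal P_\alpha$ be the class of non-atomic distributions with
$$\underline Aj^{-\alpha}\le\lambda_j\le\bar Aj^{-\alpha}\qquad(j\ge1),$$
where $\underline A$ is sufficiently small and $\bar A$ sufficiently large, depending on $k$ and $\alpha$. Our upper bounds use only the inequality $\lambda_j\le\bar Aj^{-\alpha}$.

Let $\mathcal V$ be the space of polynomials of degree less than $\sigma$, and $L=\dim\mathcal V$. Fix a set $Z$ of $L$ points in $(0,1)^d$ on which no nonzero element of $\mathcal V$ vanishes identically. Let $Z_Q$ be its scaled copy in a cube $Q$. With $\mathbb P_n$ the empirical measure, put
$$u(Q)=\mathbb P(Q)|Q|^\beta,\qquad\widehat u(Q)=\mathbb P_n(Q)|Q|^\beta.$$
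If $\ell<2^dL$, set $P^\ell_{grid}=0$. Otherwise proceed as follows.

1. Let $q$ be the largest power of $2^d$ not exceeding $n^{1/\gamma}\wedge(\ell/(2^dL))$. Partition $\mathcal X$ into $q$ congruent dyadic cubes.
2. Repeat $q$ times: replace a current cube maximizing $\widehat u$ by its children. Call the resulting $2^dq$ cubes *leaves*.
3. Divide every leaf into $K$ congruent dyadic cubes, where $K$ is the largest power of $2^d$ with $2^dqKL\le\ell$.
4. Let $P^\ell_{grid}$ project onto the span of $\Phi(z)$, $z\in Z_Q$, over all the final cubes $Q$.

The rank is at most $\ell$. Choosing the landmarks requires only cell counts.

## 4 Limits of the Trade-off: Main Results

### 4.1 Arbitrary kernels

For points $x_0,\dots,x_q$, the *altitude* $a_i$ is the distance from $\Phi(x_i)$ to the affine hull of the other features. Define
$$D_p(\ell)=\sup\Big\{\sum_{i=0}^qa_i^{2p}:\ 1\le q\le\ell,\ x_0,\dots,x_q\in\mathcal X\Big\}.$$

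**Theorem 4.1.** *Under Assumption 1, let $\ell\ge1$, $1\le m\le n$ and $r=\lfloor\ell/2\rfloor$.*

*(i) For every $\mathbb P$,*
$$\mathbb E\,\mathcal E_p(P^\ell_{nys})\lesssim\ell^{1-p}\tau_r^p+\frac{D_p(\ell)}{m^p}.$$

*(ii) If $2\le\ell\le m$, some $\mathbb P$ has $\tau_r=0$ and $\mathbb E\,\mathcal E_p(P^\ell_{nys})\gtrsim D_p(\ell)/m^p$.*

*Remark 1.* The crude estimate $D_p(\ell)\le(\ell+1)(4\kappa)^p$ recovers the sufficient condition $m\gtrsim\ell^\alpha$, without a logarithm. For Sobolev kernels, $D_p(\ell)$ is polynomially smaller.

### 4.2 The number of landmarks for Sobolev kernels

Put $b_p=\beta\wedge(1/p)$.

**Theorem 4.2.** *Under Assumption 2, for all $\ell\ge1$ and $1\le m\le n$,*
$$\sup_{\mathbb P\in\mathcal P_\alpha}\mathbb E\,\mathcal E_p(P^\ell_{nys})\asymp\ell^{1-p\alpha}+m^{-\frac{p\alpha-1}{\alpha-b_p}}.$$
*Moreover, for some $\mathbb P\in\mathcal P_\alpha$, with probability at least $1/3$, the lower bound holds for $\mathcal E_p(P)$ simultaneously over all projectors $P$ of rank at most $\ell$ with range in $\operatorname{span}\{\Phi(X_i):i\le m\}$.*

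Combining this with (1) gives the following.

**Corollary 4.3.** *Let $\ell$ and $m\le n$ vary. Uniformly over $\mathcal P_\alpha$:*

*(i) For $\ell^{\alpha-1}\le n$, $\mathbb ER(P^\ell_{nys})=O(\ell^{1-\alpha})$ if and only if $m=\Omega(\ell^{\alpha-b_1})$.*

*(ii) For $\ell^{2\alpha-1}\le n$, $\mathbb ET(P^\ell_{nys})=O(\ell^{1-2\alpha})$ if and only if $m=\Omega(\ell^{\alpha-b_2})$.*

*(iii) For $\ell^{2\alpha-1}\ge n$, $\mathbb ET(P^\ell_{nys})=O(1/n)$ if and only if $m=\Omega(n^{(\alpha-b_2)/(2\alpha-1)})$.*

*Remark 2.* Relative to $\ell^\alpha$, smoothness saves at most a factor $\ell$ in $\mathcal H$ and $\sqrt\ell$ in $L^2(\mathbb P)$. The weaker norm needs polynomially more landmarks exactly when $\nu>d/4$. For $\nu\ge d/4$, the threshold in (iii) is $\sqrt n$ for every $\alpha$. The earlier sufficient condition was $n^{\alpha/(2\alpha-1)}\log n$.

This saturation also occurs for a fixed, smooth distribution.

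**Proposition 4.4.** *Under Assumption 2, let $\mathbb P$ have density $x_1^{-2}e^{1-1/x_1}$. Then $\lambda_j\asymp j^{-1-\beta}$. For every $m\ge2$, with probability at least $1/2$, every projector with range in $\operatorname{span}\{\Phi(X_i):i\le m\}$ satisfies*
$$\mathcal E_p(P)\gtrsim\big(m(\log m)^{4\lceil\sigma\rceil}\big)^{-p}.$$

For this distribution and the Laplace kernel on $[0,1]$, order $\ell$ landmarks give the population rate for $\mathcal E_1$. For $\mathcal E_2$ one needs $\ell^{3/2}$, up to logarithms.

### 4.3 The minimax risk

**Theorem 4.5.** *Under Assumption 2, for all $\ell,n\ge1$,*
$$\inf_{\widehat P}\sup_{\mathbb P\in\mathcal P_\alpha}\mathbb E\,\mathcal E_p(\widehat P)\asymp\ell^{1-p\alpha}+\ell^{-p\beta}n^{-p+1/\gamma}.$$
*The infimum is over all possibly randomized projectors of rank at most $\ell$ computed from $X_1,\dots,X_n$. The projector $P^\ell_{grid}$ attains this rate for both values of $p$.*

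*Remark 3.* *(i)* Put $\ell_*=n^{1/(\alpha-b_p)}$, so that $\ell_*\le n^{1/\gamma}$. The risk of EKPCA has order $(\ell\wedge\ell_*)^{1-p\alpha}$, and the minimax risk has order $\ell^{-p\beta}(\ell\wedge n^{1/\gamma})^{1-p\gamma}$. Hence EKPCA is rate optimal if and only if $\ell=O(\ell_*)$. For $\ell\ge\ell_*$, every method confined to the span of the data loses a factor of order at least $(\ell/\ell_*)^{p\beta}$.

*(ii)* When $\beta<1$, this loss remains visible in the error $R$ of (1). Take the Laplace kernel with $d=2$, $\alpha=2$ and $\ell\asymp n$. The earlier upper bound is $(\log n/n)^{1/2}$, the exact worst-case rate of EKPCA is $n^{-2/3}$, and the grid attains $n^{-5/6}$. In $T$, and in $R$ when $\beta\ge1$, the plateau of EKPCA is $O(1/n)$, so the cost of estimating the mean can conceal the loss.

## 5 Discussion

A region of probability about $1/m$ may contain no landmark. A method confined to the span of the landmarks loses that region however smooth the kernel is, which causes the saturation in Theorem 4.2. Landmarks placed away from the observations can cover such regions. What remains is uncertainty about where the unobserved mass lies, and Theorem 4.5 gives its cost.

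Our optimal estimator uses the value of $\alpha$, and our constants depend on the dimension. Also, Theorem 4.1 compares rank $\ell$ with rank $\lfloor\ell/2\rfloor$. This costs only a constant under polynomial decay, but may cost more under faster decay.

## 6 Proofs

### 6.1 Proof of Theorem 4.1

*(i)* Write $D_p=D_p(\ell)$ and $\Delta=\operatorname{diam}\Phi(\mathcal X)$. Then $D_p\ge2\Delta^{2p}\ge(\operatorname{tr}\Sigma)^p$, so we may assume $n\ge3$. Fix $t>\tau_r/\ell$, and put
$$G_{N,s}=s(S_N+sI)^{-1},\qquad F_p(G)=\operatorname{tr}\big[(\Sigma^{1/2}G\Sigma^{1/2})^p\big].$$
On positive operators, $F_p^{1/p}$ is monotone and subadditive. Also $\mathcal E_p(P)=F_p(I-P)$.

We use two elementary facts. First, the scatter operator $S$ of a sample dominates the sum of the scatter operators of disjoint subsamples. Second, for positive invertible $G$, the ridge regression identity gives
$$\Big\langle v,\Big(G^{-1}+s^{-1}\sum_iy_i^{\otimes2}\Big)^{-1}v\Big\rangle=\min_c\Big\{\Big\|v-\sum_ic_iy_i\Big\|_G^2+s\|c\|_2^2\Big\}.\tag{2}$$

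Let $\Pi$ project onto the leading $r$ eigenfunctions of $\Sigma$. Put $\zeta_i=(I-\Pi)(\Phi(X_i)-m_{\mathbb P})$, $z_i=\|\zeta_i\|^2$ and $W_N=\sum_{i\le N}\zeta_i^{\otimes2}$. Then $\mathbb Ez_i=\tau_r$. Since $(I-\Pi)S_N(I-\Pi)\preceq W_N$, interlacing gives
$$\lambda_{r+j}(S_N)\le\lambda_j(W_N).\tag{3}$$

*Step 1: prediction residuals.* Define
$$\rho_s(y;y_1,\dots,y_N)=\min\Big\{\Big\|y-\sum_ic_iy_i\Big\|^2+s\|c\|_2^2:\ \sum_ic_i=1\Big\},\tag{4}$$
and let $\rho_{N,s}=\rho_s(\Phi(X_{N+1});\Phi(X_1),\dots,\Phi(X_N))$. Centering at $\widehat m_N$, dropping the constraint and using (2) shows that
$$\|\Phi(X_{N+1})-\widehat m_N\|_{G_{N,s}}^2\le\rho_{N,s}.\tag{5}$$
For $s\ge Nt$, (3) gives
$$\mathbb E\operatorname{tr}\big[S_{N+1}(S_{N+1}+sI)^{-1}\big]\le r+(N+1)\tau_r/s\le3\ell.$$
Apply Lemma A.2 to the $N+1$ features. By exchangeability,
$$\mathbb E\rho_{N,s}^p\lesssim(D_p+\ell s^p)/N\qquad(s\ge Nt).\tag{6}$$

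*Step 2: resolvents.* We claim that
$$\mathbb EF_p(G_{N,s})\lesssim(D_p+\ell s^p)/N^p\qquad(s\ge Nt).\tag{7}$$
For $p=1$ this follows from (5) and (6), because the mean minimizes the expected squared $G_{N,s}$-distance.

For $p=2$ we may assume $N\ge3$. Put $q=\lfloor N/3\rfloor$, $G=G_{q,s}$ and $G'=G_{N,s}$. From $X_{q+1},\dots,X_{3q}$ form $q$ disjoint pairs, and let $Y_1,\dots,Y_q$ be their feature differences divided by $\sqrt2$. Then
$$\mathbb EY_i^{\otimes2}=\Sigma,\qquad (G')^{-1}\succeq G^{-1}+s^{-1}\sum_iY_i^{\otimes2}.$$
Take an orthonormal basis $(e_j)$ and set $f_j=G^{1/2}e_j$. Since $G'\preceq G$,
$$F_2(G')\le\operatorname{tr}(G\Sigma G'\Sigma)=\sum_j\|\Sigma f_j\|_{G'}^2.$$
Use (2) with $v=\Sigma f_j$ and $c_i=\langle f_j,Y_i\rangle/q$. Given $G$, the sum $\sum_ic_iY_i$ has independent terms and mean $v$. Therefore
$$\mathbb E\|\Sigma f_j\|_{G'}^2\le q^{-1}\,\mathbb E\big[\langle f_j,Y_1\rangle^2(\|Y_1\|_G^2+s)\big].$$
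By (5), $\|Y_1\|_G^2$ is at most the sum of two variables distributed as $\rho_{q,s}$. Summing over $j$ gives
$$\mathbb EF_2(G')\le q^{-1}\big(4\mathbb E\rho_{q,s}^2+2s\,\mathbb E\rho_{q,s}\big)\lesssim N^{-2}(D_2+sD_1+\ell s^2).$$
Finally, $2sa^2\le s^2+a^4$ gives $2sD_1\le(\ell+1)s^2+D_2$. This proves (7).

*Step 3: truncation to rank $\ell$.* Put $s=nt$ and $\omega=\lambda_{\ell+1}(S_n)$. Compression does not increase eigenvalues, so
$$\bar P_m-P^\ell_{nys}\preceq(1+\omega/s)\,\bar P_m\,s(\bar P_mS_n\bar P_m+sI)^{-1}\bar P_m\preceq(1+\omega/s)\,G_{n,s}.$$
The second inequality follows from (2), since applying $\bar P_m$ shortens every residual. Also $I-\bar P_m\preceq G_{m,mt}$. Hence
$$\mathcal E_p(P^\ell_{nys})\lesssim F_p(G_{m,mt})+F_p(G_{n,s})+(\omega/s)^pF_p(G_{n,s}).\tag{8}$$
If $\omega>0$, then by (3) at least $\ell/2+1$ eigenvalues of $W_n$ are at least $\omega$. Thus
$$\frac{\ell\omega}2\le\sum_iz_i,\qquad\frac{\ell^2\omega^2}4\le(\operatorname{tr}W_n)^2-\operatorname{tr}W_n^2\le\sum_{i\ne j}z_iz_j.$$
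Deleting observation $i$, or observations $i$ and $j$, increases $G_{n,s}$ and makes it independent of the corresponding factors $z_i,z_j$. It follows that
$$\mathbb E\big[\omega^pF_p(G_{n,s})\big]\le(2n\tau_r/\ell)^p\,\mathbb EF_p(G_{n-p,s})\le(2s)^p\,\mathbb EF_p(G_{n-p,s}).$$
Now (7) and (8) give $\mathbb E\mathcal E_p(P^\ell_{nys})\lesssim D_p/m^p+\ell t^p$. Let $t\downarrow\tau_r/\ell$.

*(ii)* We begin with an inequality that will be reused. Suppose that $\mathbb P=(1-qw)\mu_0+w\sum_{i=1}^q\mu_i$, where $qw\le1/2$ and the probability measure $\mu_i$ has mean feature $y_i$. The covariance between the components gives $\Sigma\succeq\frac w2\sum_i(y_i-y_0)^{\otimes2}$. Hence every projector satisfies
$$\mathcal E_p(P)\ge(w/2)^p\sum_{i=1}^q\|(I-P)(y_i-y_0)\|^{2p}.\tag{9}$$

Deleting points cannot decrease the remaining altitudes, and each altitude is at most $\Delta$. Splitting a configuration into two groups therefore shows that $D_p(\ell)\le2D_p(r)$. Choose $x_0,\dots,x_q$, $q\le r$, with $\sum_ia_i^{2p}\ge D_p(r)/2$ and with $a_0$ the smallest altitude.

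Take $\mu_i=\delta_{x_i}$ and $w=1/(2m)$. Then $\tau_r=0$. Each component $i\ge1$ contributes no landmark with probability at least $1/2$. In that case $\|(I-P^\ell_{nys})(y_i-y_0)\|\ge a_i$, and (9) finishes the proof. ∎

### 6.2 A Family of Hard Distributions

Put $\eta=2^{-(\alpha-1)/\beta}\le1/2$. Let $\mu$ be the law of $(1-\eta)\sum_{g\ge0}\eta^g\xi_g$, where the $\xi_g$ are independent and uniform on $\{0,1\}^d$. This measure is non-atomic. At generation $g$ it is carried by $J=2^{dg}$ cubes with disjoint interiors. Each has mass $1/J$ and side $\eta^g$, so that $|Q|^\beta=J^{1-\alpha}$. Write $\mu_Q$ for the scaled copy of $\mu$ in a cube $Q$, and let $Q_0=[0,1/4]^d$.

**Claim.** *Let $q\ge1$ and $w\le q^{-\gamma}/2$. Let $U_1,\dots,U_q\subset\mathcal X$ be cubes, not necessarily distinct, with $|U_i|^\beta\le q^{1-\alpha}$. Then*
$$\mathbb P=(1-qw)\mu_{Q_0}+w\sum_{i=1}^q\mu_{U_i}\in\mathcal P_\alpha.\tag{10}$$

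*Proof.* Fix $J\ge1$. We apply Lemma A.4(i) with at most $2J$ cubes.

- The first component is covered by at most $J$ cubes with $|Q|^\beta\lesssim J^{1-\alpha}$.
- If $J\le q$, the other components have total mass at most $q^{1-\gamma}\le J^{1-\gamma}$. A regular grid of at most $J$ cubes bounds their contribution by a constant times $J^{1-\gamma-\beta}=J^{1-\alpha}$.
- If $J>q$, cover each $\mu_{U_i}$ by at most $J/q$ cubes with $|Q|^\beta\lesssim|U_i|^\beta(J/q)^{1-\alpha}\le J^{1-\alpha}$.

Thus $\tau_{2LJ}\lesssim J^{1-\alpha}$. Since $j\lambda_{2j}\le\tau_j$ and $\lambda_1\le\kappa$, we obtain $\lambda_j\lesssim j^{-\alpha}$.

For the reverse bound, take the lower corner child of each of the $N=2^{dg}$ generation-$g$ cubes of $\mu_{Q_0}$. Their doubles are disjoint because $\eta\le1/2$, and each has $u(Q)\gtrsim N^{-\alpha}$. Lemma A.3(ii) gives $\lambda_{N-1}\gtrsim N^{-\alpha}$ for all $g\ge1$. Monotonicity handles the other indices. ∎

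For any $N\ge1$, choose cubes $Q_1,\dots,Q_N$ of equal volume $\asymp1/N$ whose doubles are disjoint and lie in $[1/2,1]^d$. Inside each $Q_i$ choose a cube $V_i$ with $|V_i|^\beta\le q^{1-\alpha}$. Put
$$v_i=\int\Phi\,d\mu_{V_i}-\int\Phi\,d\mu_{Q_0}.$$
The functions $\psi_i$ of Lemma A.3(ii) then satisfy
$$\langle\psi_i,v_j\rangle=\delta_{ij},\qquad\Big\|\sum_ic_i\psi_i\Big\|^2\lesssim N^\beta\|c\|_2^2.\tag{11}$$

### 6.3 Proof of Theorem 4.2

*Upper Bound:* Put $j=\ell\wedge\lfloor m^{1/(\alpha-b_p)}\rfloor$. Additional components cannot increase the error. Theorem 4.1(i) at rank $j$ and Lemma A.5 give
$$\mathbb E\mathcal E_p(P^\ell_{nys})\lesssim j^{1-p\alpha}+j^{1-pb_p}m^{-p}\lesssim j^{1-p\alpha}.$$

*Lower Bound:* On $\mathcal P_\alpha$, every projector of rank at most $\ell$ has error at least $\sum_{j>\ell}\lambda_j^p\gtrsim\ell^{1-p\alpha}$.

For the other term, let $1\le q\le m^{1/\gamma}$. Use (10) with $N=q$, $U_i=V_i$ and $w=1/(2m)$. The number of cubes $V_i$ containing no landmark is at most $q$ and has mean at least $q/2$. It is therefore at least $q/4$ with probability at least $1/3$.

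For each such $i$, $\psi_i$ vanishes at all landmarks, so $P\psi_i=0$. By (11), $\|(I-P)v_i\|^2\ge\|\psi_i\|^{-2}\gtrsim q^{-\beta}$. Hence (9) gives
$$\mathcal E_p(P)\gtrsim q^{1-p\beta}m^{-p}.$$
Take $q=\lfloor m^{1/\gamma}\rfloor$ if $p\beta\le1$, and $q=1$ otherwise. ∎

### 6.4 Proof of Proposition 4.4

The upper bound on $\lambda_j$ is in Lemma A.4. The lower bound follows from Lemma A.3(ii), applied to a regular grid in $[1/2,1]^d$, where the density is bounded below.

Put $t=1/(1+\log2m)$ and $t'=1/(2+\log2m)$. The sets $\{x_1\le t\}$ and $\{x_1\le t'\}$ have probabilities $1/(2m)$ and $1/(2em)$. Rescale a fixed smooth cutoff to obtain a function $f$ equal to $1$ for $x_1\le t'$ and to $0$ for $x_1\ge t$. Then
$$\|f\|^2\lesssim(t-t')^{-2\lceil\sigma\rceil}\lesssim(\log m)^{4\lceil\sigma\rceil},\qquad\operatorname{Var}f(X)\ge\mathbb P(f=1)\,\mathbb P(f=0)\gtrsim1/m.$$
With probability at least $1/2$, $f$ vanishes at all landmarks. Then $Pf=0$, and $\mathcal E_p(P)\ge(\operatorname{Var}f(X)/\|f\|^2)^p$. ∎

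### 6.5 Proof of Theorem 4.5

*Upper Bound:* The case $\ell<2^dL$ is trivial. Otherwise, Lemma A.4(ii) and the subdivision in step 3 give
$$\mathcal E_p(P^\ell_{grid})\lesssim K^{-p\beta}\sum_{Q\text{ leaf}}u(Q)^p.\tag{12}$$
We show that the sum has expectation $O(q^{1-p\alpha})$. By Lemma A.6, the $j$-th largest value of $u$ over all dyadic cubes is $O(j^{-\alpha})$.

First consider leaves with $\widehat u\ge u/2$. Let $\theta$ be the smallest value of $\widehat u$ among the $q$ cubes split in step 2. A child never has a larger value than its parent, so every leaf has $\widehat u\le\theta$.

Let $\mathcal B$ consist of the dyadic cubes of volume at most $1/q$, except for $\lfloor q/2\rfloor$ of them with the largest $u$. At least $q/2$ of the split cubes belong to $\mathcal B$. Therefore
$$\theta\le\frac2{qn}\sum_{i=1}^ng(X_i),\qquad g=\sum_{Q\in\mathcal B}|Q|^\beta\mathbf 1_Q.$$
Summing over generations gives $g\lesssim q^{-\beta}$, and $\mathbb Eg(X)=\sum_{\mathcal B}u(Q)\lesssim q^{1-\alpha}$. Since $n\ge q^{\alpha-\beta}$,
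$$\mathbb E\theta^2\lesssim q^{-2}\big(q^{2-2\alpha}+q^{1-\alpha-\beta}/n\big)\lesssim q^{-2\alpha}.$$
These leaves contribute at most $2^dq\,\mathbb E(2\theta)^p\lesssim q^{1-p\alpha}$.

Next consider leaves with $\widehat u<u/2$. A fixed cube with $|Q|\le1/q$ has $n\mathbb P(Q)\ge q^\alpha u(Q)$. By Chernoff's bound, it satisfies $\widehat u<u/2$ with probability at most $e^{-q^\alpha u(Q)/8}$. These leaves contribute at most
$$\sum_Qu(Q)^pe^{-q^\alpha u(Q)/8}\lesssim\sum_{j\ge1}(q^{-\alpha}\wedge j^{-\alpha})^p\lesssim q^{1-p\alpha}.$$

Since $K\asymp\ell/q$, (12) gives $\mathbb E\mathcal E_p(P^\ell_{grid})\lesssim\ell^{-p\beta}q^{1-p\gamma}$. This is the stated rate, because $q\asymp\ell\wedge n^{1/\gamma}$.

*Lower Bound:* The term $\ell^{1-p\alpha}$ is again the population error. For the other term, put $q=\lfloor n^{1/\gamma}\rfloor$, $w=1/(2n)$ and $N=2\ell$.

Define $\Psi:\mathcal H\to\mathbb R^N$ by $\Psi f=(\langle\psi_i,f\rangle)_i$. By (11), $\Psi v_j$ is the $j$-th standard basis vector and $\|\Psi\|^2\lesssim\ell^\beta$. If $\operatorname{rank}P\le\ell$, the vectors $\Psi Pv_j$ lie in a subspace of dimension at most $\ell$. Hence $\sum_j\|\Psi(I-P)v_j\|_2^2\ge N-\ell$, and
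$$\frac1N\sum_{j=1}^N\|(I-P)v_j\|^2\gtrsim\ell^{-\beta}.\tag{13}$$

Draw $J_1,\dots,J_q$ independently and uniformly from $\{1,\dots,N\}$, and use (10) with $U_i=V_{J_i}$. This defines a prior on $\mathcal P_\alpha$. Generate each observation by first drawing its mixture label.

Label $i$ is absent from the sample with probability at least $1/2$. Conditionally on its absence, $J_i$ is uniform and independent of $\widehat P$. By (9), (13) and Jensen's inequality, the Bayes risk is at least a constant times
$$qw^p\ell^{-p\beta}\asymp\ell^{-p\beta}n^{-p+1/\gamma}.\qquad∎$$

## References

- Binev, P., Cohen, A., Dahmen, W., DeVore, R., and Temlyakov, V. (2005). Universal algorithms for learning theory, part I. *JMLR* 6.
- Birman, M. and Solomyak, M. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.
- Blanchard, G., Bousquet, O., and Zwald, L. (2007). Statistical properties of kernel principal component analysis. *Mach. Learn.* 66.
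- Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*.
- Díaz, M., Epperly, E., Frangella, Z., Tropp, J., and Webber, R. (2023). Robust, randomized preconditioning for kernel ridge regression. arXiv:2304.12465.
- Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.
- Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Inform. Comput.* 82.
- Epperly, E. (2026). A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633.
- Fang, Q., Mou, J., Shi, L., Xu, M., and Zhang, R. (2026). Kernel interpolation with continuous randomly pivoted Cholesky. arXiv:2612.40473.
- Kesseböhmer, M. and Niemann, A. (2022). Approximation order of Kolmogorov diameters via $L^q$-spectra and applications to polyharmonic operators. *J. Funct. Anal.* 283.
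- Krieg, D. and Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.* 44.
- Luecking, D. (1987). Trace ideal criteria for Toeplitz operators. *J. Funct. Anal.* 73.
- Marcus, A., Spielman, D., and Srivastava, N. (2015). Interlacing families II. *Ann. of Math.* 182.
- Milbradt, C. and Wahl, M. (2020). High-probability bounds for the reconstruction error of PCA. *Statist. Probab. Lett.* 161.
- Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. *C. R. Math.* 360.
- Rudi, A., Canas, G., and Rosasco, L. (2013). On the sample complexity of subspace learning. *NeurIPS*.
- Schölkopf, B., Smola, A., and Müller, K.-R. (1998). Nonlinear component analysis as a kernel eigenvalue problem. *Neural Comput.* 10.
- Sterge, N. and Sriperumbudur, B. (2021). Statistical optimality and computational efficiency of Nyström kernel PCA. arXiv:2105.08875.
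- Sterge, N., Sriperumbudur, B., Rosasco, L., and Rudi, A. (2020). Gain with no pain: efficient kernel-PCA by Nyström sampling. *AISTATS*; arXiv:1907.05226.
- Takhanov, R. (2026). On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139.
- Wahl, M. (2022). Lower bounds for invariant statistical models with applications to principal component analysis. *Ann. Inst. H. Poincaré Probab. Statist.* 58.
- Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

## Appendix A: Technical Results

**Lemma A.1** (Marcus et al., 2015, Corollary 1.5). *Suppose finitely many vectors $u_i\in\mathbb R^N$ satisfy $\sum_iu_i^{\otimes2}\preceq I$ and $\|u_i\|^2\le\delta$. For every integer $h\ge1$, the indices can be partitioned into $h$ classes $J$ with $\|\sum_{i\in J}u_i^{\otimes2}\|\le(h^{-1/2}+\delta^{1/2})^2$.*

The cited statement assumes that the sum equals $I$. Adding short vectors reduces our statement to that case.

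**Lemma A.2.** *Let $y_1,\dots,y_N\in\Phi(\mathcal X)$, $N\ge2$, have scatter operator $S$. For $s>0$, put $M=1+\operatorname{tr}[S(S+sI)^{-1}]$ and $\rho_i=\rho_s(y_i;(y_j)_{j\ne i})$, as in (4). Then, for every $\ell\ge1$,*
$$\sum_i\rho_i^p\lesssim(1+M/\ell)D_p(\ell)+Ms^p.$$

*Proof.* On $\mathbf 1^\perp\subset\mathbb R^N$, let $A$ be the operator of the quadratic form $\|\sum_jc_jy_j\|^2+s\|c\|_2^2$. Extend $B=sA^{-1}$ to $\mathbb R^N$ by $B\mathbf 1=0$. Then $0\preceq B\preceq I$, and
$$\rho_i+s=\min\{\langle c,Ac\rangle:c\perp\mathbf 1,\ c_i=1\}=s/B_{ii}.$$
The nonzero eigenvalues of $A-sI$ are those of $S$. Hence
$$\sum_i\frac{\rho_i}{\rho_i+s}=N-\operatorname{tr}B=M.$$
The indices with $\rho_i\le7s$ therefore contribute at most $(8s)^pM$.

There are at most $8M/7$ other indices, and each has $B_{ii}<1/8$. Apply Lemma A.1 to the corresponding columns of $B^{1/2}$. This yields eight classes whose principal submatrices of $B$ have norm at most $1/2$. Subdivide the classes into $O(1+M/\ell)$ groups of size at most $\ell+1$.

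If $c\perp\mathbf 1$ is supported on one group, the Cauchy–Schwarz inequality gives
$$s\|c\|_2^4\le\langle c,Bc\rangle\langle c,Ac\rangle\le\tfrac12\|c\|_2^2\langle c,Ac\rangle.$$
Consequently $\|\sum_jc_jy_j\|^2\ge\langle c,Ac\rangle/2$. Minimizing with $c_i=1$ shows that the squared altitude of $y_i$ within its group is at least $\rho_i/2$. Each group of size at least two thus contributes at most $2^pD_p(\ell)$.

For a singleton group, $\rho_i\le\Delta^2+s\le\Delta^2+\rho_i/7$, where $\Delta=\operatorname{diam}\Phi(\mathcal X)$. Hence $\rho_i^p\le2\Delta^{2p}\le D_p(\ell)$. ∎

The remaining lemmas use Assumption 2.

**Lemma A.3.** *(i) There are positive operators $B_Q$ on $\mathcal H$, indexed by cubes $Q\subset\mathcal X$, such that $\sum_iB_{Q_i}\preceq I$ for cubes with disjoint interiors, and*
$$\min_{\pi\in\mathcal V}\sup_Q|f-\pi|^2\lesssim|Q|^\beta\langle f,B_Qf\rangle.$$
*If $f$ vanishes on $Z_Q$, the same bound holds for $\sup_Q|f|^2$.*

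*(ii) Let $Q_1,\dots,Q_N\subset\mathcal X$ have disjoint doubles. There are $\psi_i\in\mathcal H$, equal to $1$ on $Q_i$ and to $0$ outside $2Q_i$, with*
$$\Big\|\sum_ic_i\psi_i\Big\|^2\lesssim\sum_ic_i^2|Q_i|^{-\beta}.$$
*If $N\ge2$, then $\lambda_{N-1}\gtrsim\min_iu(Q_i)$.*

*Proof.* (i) Let $\langle f,B_Qf\rangle$ be a fixed small multiple of the squared top-order Sobolev–Slobodeckij seminorm of $f$ on $Q$. These squared seminorms are superadditive over cubes with disjoint interiors.

On the unit cube, the approximation bound is the Bramble–Hilbert lemma combined with the embedding $H^\sigma\subset L^\infty$. For fractional orders, see Dupont and Scott (1980, Section 6). Scaling to a cube of side $h$ gives the factor $h^{2\sigma-d}=|Q|^\beta$. The last assertion follows from $\sup_Q|\pi|\lesssim\max_{Z_Q}|\pi|$ for $\pi\in\mathcal V$.

(ii) Use translates and dilates of one smooth bump, and let $h_i\le1$ be the sides of the cubes. For each integer $t\ge0$, disjointness of the supports gives
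$$\Big\|\sum_ic_i\psi_i\Big\|_{H^t(\mathbb R^d)}^2\le C_t\sum_ic_i^2h_i^{d-2t}.$$
Interpolating this linear map between $t=0$ and $t=\lceil\sigma\rceil$ gives the bound at $t=\sigma$. Now restrict to $\mathcal X$.

On the mean-zero subspace of $\operatorname{span}\{\psi_i\}$, which has dimension at least $N-1$, we have
$$\operatorname{Var}f(X)\ge\sum_ic_i^2\,\mathbb P(Q_i)\gtrsim\min_iu(Q_i)\,\|f\|^2.$$
The min-max principle completes the proof. ∎

**Lemma A.4.** *Let $\Pi$ project onto the span of $\Phi(z)$, $z\in Z_{Q_1}\cup\dots\cup Z_{Q_J}$.*

*(i) If $\mathbb P=\sum_i\mu_i$, where $\mu_i$ is a positive measure carried by $Q_i$, then*
$$\tau_{LJ}\le\mathcal E_1(\Pi)\lesssim\sum_i\mu_i(Q_i)|Q_i|^\beta.$$
*In particular, $\lambda_j\lesssim j^{-1-\beta}$ for every $\mathbb P$.*

*(ii) If the cubes partition $\mathcal X$, then $\mathcal E_p(\Pi)\lesssim\sum_iu(Q_i)^p$.*

*Proof.* Functions in $\ker\Pi$ vanish on each $Z_{Q_i}$. Lemma A.3(i) therefore gives $\|(I-\Pi)\Phi(x)\|^2\lesssim|Q_i|^\beta$ for $x\in Q_i$. Since $\Sigma\preceq\mathbb E\Phi(X)^{\otimes2}$, this proves the inequality in (i) and the case $p=1$ of (ii). A regular grid gives $\tau_j\lesssim j^{-\beta}$, and $j\lambda_{2j}\le\tau_j$ gives the eigenvalue bound.

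For $p=2$, order the cubes so that $u(Q_i)$ is nonincreasing, and put $A_i=\int_{Q_i}((I-\Pi)\Phi)^{\otimes2}\,d\mathbb P$. Lemma A.3(i) yields
$$\operatorname{tr}A_i\lesssim u(Q_i),\qquad A_i\preceq Cu(Q_i)(I-\Pi)B_{Q_i}(I-\Pi).$$
Thus $\|\sum_{j\ge i}A_j\|\lesssim u(Q_i)$, and
$$\mathcal E_2(\Pi)\le\operatorname{tr}\Big[\Big(\sum_iA_i\Big)^2\Big]\le2\sum_i\operatorname{tr}\Big(A_i\sum_{j\ge i}A_j\Big)\lesssim\sum_iu(Q_i)^2.\qquad∎$$

**Lemma A.5.** *The altitudes of any finite configuration satisfy $\sum_ia_i^{2/\beta}\lesssim1$. Consequently, $D_p(\ell)\lesssim\ell^{1-pb_p}$.*

*Proof.* Consider an index $i$ with $a_i>0$. The unit vector $f_i\in\mathcal H$ along this altitude satisfies $f_i(x_j)=c_i+a_i\delta_{ij}$ for some constant $c_i$. By Lemma A.3(i), on any cube $Q$ the function $(f_i-c_i)/a_i$ is uniformly within $C_0|Q|^{\beta/2}/a_i$ of an element of $\mathcal V$.

Put $\varepsilon=1/(L+3)$. Let $Q_i$ be the largest dyadic cube containing $x_i$ with $C_0|Q_i|^{\beta/2}\le\varepsilon a_i$. Then $a_i^{2/\beta}\lesssim|Q_i|$, by maximality or, if $Q_i=\mathcal X$, because $a_i^2\le4\kappa$. Moreover, some $\pi_i\in\mathcal V$ satisfies
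$$|\pi_i(x_j)-\delta_{ij}|\le\varepsilon\qquad(x_j\in Q_i).$$

At most $L$ indices share the same cube. Otherwise $(\pi_i(x_j))$ would contain a square matrix of order $L+1$ and rank at most $L$, within operator distance $(L+1)\varepsilon<1$ of the identity.

Next, $\sup_{Q_i}|\pi_i|\ge3/4$. By equivalence of norms on $\mathcal V$, the gradient of $\pi_i$ on $Q_i$ is at most a constant times this supremum divided by the side of $Q_i$. So for a fixed integer $t$, some dyadic cube $t-1$ generations below $Q_i$ has $|\pi_i|\ge3/8>\varepsilon$ throughout. It contains no $x_j$ with $j\ne i$, and one of its children contains no point of the configuration.

Let $E_i$ be the maximal dyadic cube that contains this child and no point of the configuration. Then $E_i\subsetneq Q_i$, at most $t$ generations below it. Distinct maximal cubes are disjoint, and each serves at most $tL$ indices. Hence $\sum_i|Q_i|\le2^{dt}tL$.

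The bound on $D_p$ follows from Hölder's inequality if $p\beta<1$, and from monotonicity of sequence norms otherwise. ∎

**Lemma A.6.** *Suppose that $\lambda_j\le\bar Aj^{-\alpha}$ for all $j$. Then the number $\mathcal N(t)$ of dyadic cubes, of all sizes, with $u(Q)\ge t$ satisfies $\mathcal N(t)\lesssim t^{-1/\alpha}$.*

*Proof.* The count is finite for $t>0$ and vanishes for $t>1$. Put $\Lambda=(2\cdot3^d)^\alpha$. Call $Q$ *regular* if every dyadic cube of the same size touching it has probability at most $\Lambda\mathbb P(Q)$. At most $3^d\mathcal N(\Lambda t)$ irregular cubes have $u\ge t$.

For $t\le1$, consider the regular cubes with $t\le u<2t$. Suppose two of them, $Q$ and $Q'$, have intersecting doubles, and the side of $Q'$ is at most a quarter of that of $Q$. Then $Q'$ lies in $Q$ or in a dyadic cube of the same size touching $Q$. Regularity gives
$$t\le u(Q')\le2\Lambda t\,(|Q'|/|Q|)^\beta.$$
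Thus any two cubes of this family with intersecting doubles have comparable sizes, and each double meets only a bounded number of others.

We can therefore select a fixed fraction of the family, say $N$ cubes, with disjoint doubles. Either $N\le1$, or Lemma A.3(ii) gives $t\lesssim\lambda_{N-1}\le\bar A(N-1)^{-\alpha}$. In both cases the family has $O(t^{-1/\alpha})$ members.

Summing over the ranges $[2^jt,2^{j+1}t)$, $j\ge0$, yields
$$\mathcal N(t)\le Ct^{-1/\alpha}+3^d\mathcal N(\Lambda t).$$
Since $3^d\Lambda^{-1/\alpha}=1/2$, iteration gives $\mathcal N(t)\le2Ct^{-1/\alpha}$. ∎
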